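# Multiple-Output Quantile Regression through Optimal Quantization: Convergence for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charlier et al. (2016) approximated multiple-output regression quantiles by conditioning on an $L_p$-optimal quantization of the $d$-dimensional covariate. Their convergence theorem requires a Lipschitz location-scale model, a compactly supported covariate and a smooth error density. We remove these requirements. Whatever the covariate distribution, and however the response depends on the covariate, the approximation converges at almost every covariate value as soon as the response has a finite moment of order $1+(d-1)/p$. The convergence is locally uniform in the order and direction of the quantile. For multivariate covariates and responses, we show that no smaller order suffices. A first moment is enough when the covariate has a density, and no moment is needed for the quantile regions. Continuity of the conditional distribution alone restores uniformity in the covariate. The main tool is a maximal inequality for optimal quantization cells that holds for every distribution.

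## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) describe the conditional distribution of a scalar response. For a response $Y$ in $\mathbb R^m$, Hallin et al. (2010) proposed directional quantile hyperplanes, whose envelopes are the halfspace depth regions. Hallin et al. (2015) studied kernel estimators of their conditional versions. A different approach, based on measure transportation, is developed in del Barrio et al. (2022).

Optimal quantization offers another way to localize: the covariate $X\in\mathbb R^d$ is replaced by its best approximation $\tilde X^N$ with $N$ values. For $m=1$, Charlier et al. (2015) proved that the resulting conditional quantiles converge uniformly as $N\to\infty$, with an $L_p$ error of order at most $N^{-1/(2d)}$. Theorem 2.1 of Charlier et al. (2016), hereafter CPS16, extends the uniform convergence to every $m$. Both papers assume a location-scale model with Lipschitz coefficients and a compactly supported covariate.

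Classical localization methods need no such model. Averages over shrinking centred balls, or over nested partitions with shrinking cells, converge almost everywhere for every distribution; see Devroye (1981) and Györfi et al. (2002) for the statistical consequences. Neither fact applies to optimal quantization, because its cells are not nested and are not centred at the point of interest. Graf et al. (2012) described these cells for a class of regular densities. The pointwise theory of Bettinger et al. (2026) for cells generated by random prototypes also puts conditions on the design. We know of no almost everywhere convergence theorem for the optimal cells of a general distribution.

The present paper provides one and finds the exact integrability it requires. Section 2 states the convergence theorem, its converse and the underlying maximal inequality. Section 3 derives consistency of the sample quantiles when $N$ grows with the sample size. Section 4 summarizes, and the proofs are given in the appendices.

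## 2 Quantization-based quantiles for arbitrary distributions

### 2.1 The quantiles considered

Let $\mathcal B^m=\{\alpha\in\mathbb R^m:0<|\alpha|<1\}$ and write $\alpha=\tau u$ with $\tau=|\alpha|$. Choose $\Gamma_u$ so that the $m\times m$ matrix $(u,\Gamma_u)$ is orthogonal, and put $\rho_\tau(z)=z(\tau-\mathbb I_{[z<0]})$. An *$\alpha$-quantile* of a law $F$ on $\mathbb R^m$ with finite mean is a minimizer $q=(a,c')'\in\mathbb R^m$ of

$$J_\alpha(q;F)=\int\rho_\tau(u'y-c'\Gamma_u'y-a)\,dF(y).\tag{2.1}$$

A minimizer always exists. Indeed, $J_\alpha$ tends to infinity with the seminorm $\int|a+c'\Gamma_u'y|\,dF$ and is constant along the null space of that seminorm.

Throughout, $p\ge1$ and $\mathrm E|X|^p<\infty$. We write $\mu$ for the law of $X$ and $S_X$ for its support. We take $S_X$ to be infinite, since otherwise quantization is exact for large $N$. For a finite set $\gamma\subset\mathbb R^d$, let

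$$\delta_\gamma(x)=\min_{\xi\in\gamma}|x-\xi|,\qquad D(\gamma)=\int\delta_\gamma^p\,d\mu .$$

An *optimal $N$-grid* $\gamma^N$ minimizes $D$ among sets of at most $N$ points. Such grids exist, and $D(\gamma^N)\to0$ (Graf and Luschgy, 2000).

For each $N$, we choose any optimal grid and any Borel nearest-neighbour projection onto it. No relation between different values of $N$ is assumed. Let $\tilde X^N$ be the projection of $X$, and let the *cell* $C^N(x)$ be the set of points that have the same projection as $x$. Every cell has positive probability, since an unused grid point could be moved so as to lower $D$.

Let $P_x$ be the law of $Y$ given $X=x$, and $\tilde P^N_x$ the law of $Y$ given $X\in C^N(x)$. Their $\alpha$-quantiles are denoted by $q_{\alpha,x}$ and $\tilde q^N_{\alpha,x}$. If the latter is not unique, any choice is allowed.

### 2.2 Convergence and the critical moment

Fix a compact set $\mathcal A\subset\mathcal B^m$. The following assumption only ensures that the target is well defined.

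**Assumption (A)** $\mathrm E|Y|<\infty$ and, for every $x\in S_X$, the law $P_x$ has a finite mean and a unique $\alpha$-quantile for each $\alpha\in\mathcal A$.

Write $W_1$ for the Wasserstein distance of order one, and set

$$s=1+\frac{d-1}{p}.$$

**Theorem 2.1.** *Let Assumption (A) hold.*

*(i) If $\mathrm E|Y|^s<\infty$, then, for $\mu$-almost every $x$,*

$$\sup_{\alpha\in\mathcal A}|\tilde q^N_{\alpha,x}-q_{\alpha,x}|\to0\quad\text{as }N\to\infty.\tag{2.2}$$

*(ii) If $\mu$ is absolutely continuous, the same conclusion holds with no further moment condition.*

*(iii) If $x\mapsto P_x$ is $W_1$-continuous on $S_X$, then (2.2) holds uniformly in $x$ on every compact subset of $S_X$.*

In the model of CPS16, $Y=M_{a,X}+M_{b,X}\varepsilon$ with Lipschitz coefficients and an integrable error $\varepsilon$ independent of $X$. The map $x\mapsto P_x$ is then $W_1$-Lipschitz. Their assumptions also make $S_X$ compact and the quantiles unique. Part (iii) therefore contains their Theorem 2.1 and adds uniformity in $\alpha$.

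Without continuity, uniformity in $x$ cannot be expected. Take $X$ uniform on $[0,1]$ and $Y=\mathbb I_{[X>1/2]}+\varepsilon$, with $\varepsilon$ Gaussian. For odd $N$, the middle cell contains the jump, so the uniform error is at least $1/2$.

Part (i) allows atomic, singular and unbounded covariates, and any measurable dependence of $P_x$ on $x$. For $d=1$, it asks only for a first moment. For $d\ge2$, the higher moment is necessary.

**Theorem 2.2.** *Let $d,m\ge2$ and $\alpha\in\mathcal B^m$. Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, with $\Phi(t)=o(t^s)$ as $t\to\infty$. Then there exist a compactly supported $X$, a choice of optimal quantizations of $X$, and a response $Y$ with $P_x=\mathcal N(M(x),I_m)$ for a Borel function $M$, such that Assumption (A) holds, $\mathrm E\,\Phi(|Y|)<\infty$, and*

$$P\Big[\limsup_{N\to\infty}|\tilde q^N_{\alpha,X}-q_{\alpha,X}|\ge1\Big]\ge\frac12 .$$

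Thus, for $m\ge2$, a finite moment of order $b\ge1$ guarantees almost everywhere convergence **if and only if** $b\ge1+(d-1)/p$. For the usual choice $p=2$, a finite variance is enough exactly when $d\le3$.

### 2.3 A maximal inequality, and the quantile regions

For $\varphi\in L_1(\mu)$, define

$$A_N\varphi(x)=\frac1{\mu(C^N(x))}\int_{C^N(x)}\varphi\,d\mu,$$

so that $A_N\varphi(X)=\mathrm E[\varphi(X)\,|\,\tilde X^N]$. This sequence need not be a martingale. The next result takes the place of Doob's inequality.

**Theorem 2.3.** *(i) There is a constant $K$, depending only on $d$ and $p$, such that*

$$\mu\Big\{\sup_NA_N|\varphi|>\lambda\Big\}\le K\lambda^{-s}\int|\varphi|^s\,d\mu\qquad\text{for all }\varphi\in L_s(\mu),\ \lambda>0.$$

*(ii) $A_N\varphi\to\varphi$ $\mu$-almost everywhere for every $\varphi\in L_s(\mu)$. If $\mu$ is absolutely continuous, this holds for every $\varphi\in L_1(\mu)$.*

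Bounded functions always meet the integrability condition, which leads to a moment-free result for quantile regions. The halfspace depth $HD(y,F)$ is the infimum of $F(H)$ over the closed halfspaces $H$ containing $y$. Put

$$R_{\tau,x}=\{y:HD(y,P_x)\ge\tau\},\qquad \tilde R^N_{\tau,x}=\{y:HD(y,\tilde P^N_x)\ge\tau\}.$$

**Corollary 2.1.** *For an arbitrary response $Y$ and $\mu$-almost every $x$, $\tilde P^N_x$ converges weakly to $P_x$. If, at such an $x$, $P_x$ gives no mass to hyperplanes, then $HD(\cdot,\tilde P_x^N)\to HD(\cdot,P_x)$ uniformly. In that case, $\tilde R^N_{\tau,x}\to R_{\tau,x}$ in Hausdorff distance for every $\tau>0$ such that $R_{\tau,x}$ is nonempty and is the closure of $\{y:HD(y,P_x)>\tau\}$.*

For $m=1$, weak convergence already implies convergence of unique quantiles. The threshold in Theorem 2.2 is therefore specific to multiple-output quantiles.

## 3 Sample quantization-based quantiles

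Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Let $\hat q^{N,n}_{\alpha,x}$ be any minimizer of

$$\sum_{i=1}^n\rho_\tau(u'Y_i-c'\Gamma_u'Y_i-a)\,\mathbb I_{[X_i\in C^N(x)]}.$$

Theorem 3.1 of CPS16 keeps $N$ fixed and uses a learned grid that is assumed to converge to $\gamma^N$. Here we use $\gamma^N$ itself and let $N$ grow, so that the limit is the true quantile.

**Theorem 3.1.** *Let Assumption (A) hold and let $N=N_n\to\infty$. Assume either that*

*(a) $\mu$ is absolutely continuous and $N/n\to0$, or that*

*(b) $\mathrm E|Y|^s<\infty$ and $N^{2+\eta}/n\to0$ for some $\eta>0$.*

*Then, for $\mu$-almost every $x$, $\sup_{\alpha\in\mathcal A}|\hat q^{N,n}_{\alpha,x}-q_{\alpha,x}|\to0$ in (outer) probability.*

## 4 Summary

Quantization-based regression quantiles converge almost everywhere with no regression model and no regularity of the covariate distribution. The quantile hyperplanes require a moment of order exactly $1+(d-1)/p$, whereas the quantile regions require none.

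Two questions remain open. The counterexample of Theorem 2.2 uses the freedom to choose among optimal grids, and we have not shown that divergence can occur for every such choice. Also, Theorem 3.1 does not cover grids learned by a stochastic gradient algorithm, since these need not be optimal.

## A Proof of Theorem 2.3

Throughout this appendix, $K$ denotes a positive constant that depends only on $d$ and $p$, unless stated otherwise. Its value may change between occurrences. Balls $B(y,t)$ are open.

Define the *gain* of a finite set $\gamma$ by

$$g(\gamma)=\sup_{y\in\mathbb R^d}\{D(\gamma)-D(\gamma\cup\{y\})\}.$$

Since $S_X$ is infinite, $0<g(\gamma)\le D(\gamma)$. If $t\le\delta_\gamma(y)$, adding $y$ to $\gamma$ lowers $\delta_\gamma^p$ on $B(y,t/4)$ by at least $(3t/4)^p-(t/4)^p\ge(t/2)^p$. Hence

$$\mu(B(y,t/4))\,t^p\le2^pg(\gamma)\qquad\text{for }0\le t\le\delta_\gamma(y).\tag{A.1}$$

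This bound, and the deletion argument in the next lemma, are forms of the micro-macro inequalities used by Graf et al. (2012).

Let $C$ be the cell of a point $\xi$ in an optimal grid $\gamma$. We call $\xi$ its centre and put

$$w=\mu(C),\qquad g=g(\gamma),\qquad r=(g/w)^{1/p},$$

$$C^*=\big\{y:\ \mu\big(B(y,|y-\xi|/20)\big)\,|y-\xi|^p\le10^pg\big\}.$$

The set $C^*$ is closed, and it contains $C$ by (A.1).

**Lemma A.1.** *There is $\kappa=\kappa(d,p)>0$ such that:*

*(i) $\mu(C^*\setminus B(\xi,t))\le Kw(r/t)^p$ for all $t>0$;*

*(ii) $B(\xi,\kappa r)\subset C$ and $\mu(C^*)\le Kw$;*

*(iii) $\delta_{\gamma'}(\xi)\le Kr$ for every grid $\gamma'$ with $g(\gamma')\le2g$.*

**Proof.** (i) The set $C^*\cap\{t\le|y-\xi|<2t\}$ is covered by at most $K$ balls of radius $t/20$ centred in that set. Each has mass at most $10^pgt^{-p}$. Sum this bound over $t,2t,4t,\dots$ and use $g=wr^p$.

(ii) The case $N=1$ is trivial. Otherwise, let $\gamma^-=\gamma\setminus\{\xi\}$ and $e=\delta_{\gamma^-}(\xi)$. For any $y$, optimality gives $D(\gamma)\le D(\gamma^-\cup\{y\})$. Therefore

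$$D(\gamma)-D(\gamma\cup\{y\})\le D(\gamma^-\cup\{y\})-D(\gamma\cup\{y\})\le D(\gamma^-)-D(\gamma),$$

where the last inequality holds pointwise for the integrands. Deleting $\xi$ affects only $C$, so

$$wr^p=g\le\int_C\big\{(|y-\xi|+e)^p-|y-\xi|^p\big\}\,d\mu\le pe\int_C(|y-\xi|+e)^{p-1}d\mu.$$

By (i), $\int_C|y-\xi|^{p-1}d\mu\le Kwr^{p-1}$. Thus $r^p\le Ke(r^{p-1}+e^{p-1})$, which forces $e\ge2\kappa r$ for some $\kappa(d,p)>0$. The inclusion follows because $B(\xi,e/2)\subset C$. Applying (i) with $t=\kappa r$ then bounds $\mu(C^*)$.

(iii) By (i), $\mu(B(\xi,K_1r))\ge w/2$ for some $K_1=K_1(d,p)$. Let $t=\delta_{\gamma'}(\xi)$. If $t\ge4K_1r$, then (A.1) gives $wt^p/2\le2^{p+1}wr^p$, so that $t\le8r$. $\square$

Part (iii) will show that cells with comparable $r$ and $g$ can share a point only if their centres lie in a thin spherical shell around it. This explains the exponent $d-1$. The next lemma controls such shells at all scales together. It uses an intersection bound of a kind familiar from the study of circular maximal functions (see Wolff, 1997).

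**Lemma A.2.** *Let $d\ge2$, $L\ge1$ and $b>0$. Let $E\subset\mathbb R^d$ be a finite set whose points are at least $1/L$ apart. Consider a family of distinct dyadic cubes $Q$, with sides $T_Q\ge1/L$. For each $Q$, let $z_Q\in Q$, let $t_Q\in[T_Q/L,LT_Q]$, and let*

$$E_Q\subset\{y\in E:\ \big||y-z_Q|-t_Q\big|\le L\}.$$

*Then, with $K=K(d,L,b)$,*

$$\#E_Q\le KT_Q^{d-1}\qquad\text{and}\qquad\sum_Q\#E_Q\Big(\frac{\#E_Q}{T_Q^{d-1}}\Big)^b\le K\,\#E.$$

**Proof.** Let $S_Q=\{y:||y-z_Q|-t_Q|\le2L\}$. The balls of radius $1/(2L)$ around the points of $E_Q$ are disjoint and lie in $S_Q$. Since $S_Q$ has volume at most $KT_Q^{d-1}$, the first bound follows. Note also that a point of $E$ belongs to at most $K$ sets $E_Q$ with a given side $T_Q$.

*Two shells.* Take cubes $Q$ and $\bar Q$, with parameters $(T,z,t)$ and $(\bar T,\bar z,\bar t)$, such that $8L^2\le\bar T\le T/(2L^2)$. Then $8L\le\bar t\le t/2$. If $S_Q$ meets $S_{\bar Q}$, then

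$$\Delta:=|z-\bar z|\ge t-\bar t-4L\ge t/4.$$

Write $y=\bar z+\varrho v$, with $|v|=1$ and $|\varrho-\bar t|\le2L$. For $y\in S_Q$, the quantity

$$|y-z|^2=\Delta^2+\varrho^2+2\varrho\,v'(\bar z-z)$$

lies in a fixed interval of length $8Lt$. For each $\varrho$, this confines $v'(\bar z-z)/\Delta$ to an interval of length at most $K/\bar T$. Since $d\ge2$, the corresponding unit vectors $v$ have surface measure at most $K\bar T^{-1/2}$. Integrating over $\varrho$ and packing balls as above gives

$$\#(E_Q\cap E_{\bar Q})\le K\bar T^{d-3/2}.$$

If this intersection is nonempty, $\bar Q$ lies within distance $K\bar T$ of the sphere with centre $z$ and radius $t$. There are at most $K(T/\bar T)^{d-1}$ such cubes of side $\bar T$.

Given $T_0\ge8L^2$, call a point of $E_Q$ *old for $Q$* if it belongs to some $E_{\bar Q}$ with $T_0\le T_{\bar Q}\le T_Q/(2L^2)$, and *new for $Q$* otherwise. Summing over the dyadic values of $\bar T$, we find that at most $K_1T_Q^{d-1}T_0^{-1/2}$ points are old for $Q$, where $K_1=K_1(d,L)$.

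*Summation.* Fix a power of two $\theta$, and consider the cubes with $\theta\le\#E_Q/T_Q^{d-1}<2\theta$. Choose $T_0=\max\{8L^2,(2K_1/\theta)^2\}$.

The cubes with $T_Q<T_0$ have at most $K\log(2+1/\theta)$ different sides. They contribute at most $K\log(2+1/\theta)\,\#E$ to $\sum\#E_Q$.

For each remaining cube, at least half of $E_Q$ is new. A given point is new for at most $K$ of these cubes, because their sides must be within a factor $2L^2$ of one another. They therefore contribute at most $K\,\#E$.

Multiplying by $(2\theta)^b$ and summing over the powers of two $\theta\le K$ completes the proof. $\square$

We now select a subfamily of cells whose overlap is small in a suitable norm. This route to a maximal inequality is that of Córdoba and Fefferman (1975).

**Lemma A.3.** *Let $d\ge2$ and $\beta=p/(d-1)$. Any finite family $\mathcal F$ of cells of optimal grids, of possibly different sizes, has a subfamily $(C_i)$ such that*

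$$\mu\Big(\bigcup_{C\in\mathcal F}C\Big)\le K\sum_i\mu(C_i)\qquad\text{and}\qquad\int\Big(\sum_i\mathbb I_{C_i}\Big)^{1+\beta}d\mu\le K\sum_i\mu(C_i).$$

**Proof.** *Step 1: selection.* Examine the cells in order of nonincreasing gain. Keep a cell with centre $\xi$ if and only if

$$\delta_{\gamma_i}(\xi)<|\xi-\xi_i|/2\quad\text{for every cell }C_i\text{ already kept}.\tag{A.2}$$

Here $\gamma_i,\xi_i,w_i,g_i,r_i$ are the quantities attached to $C_i$, and kept cells are numbered in order of selection.

Suppose that a cell $C$, with centre $\xi$ and grid $\gamma$, is rejected because of $C_i$. Let $y\in C$ and $\Delta=|\xi-\xi_i|$. If $|y-\xi|\le\Delta/4$, then $\delta_{\gamma_i}(y)\ge\Delta/4\ge|y-\xi_i|/5$. Otherwise, $\delta_\gamma(y)=|y-\xi|\ge|y-\xi_i|/5$. Since $g(\gamma)\le g_i$, (A.1) shows in both cases that $y\in C_i^*$. The sets $C_i^*$ thus cover every cell of $\mathcal F$, and Lemma A.1(ii) gives the first inequality.

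*Step 2: kept cells with a common point.* If $i<j$, then (A.2) implies $\xi_j\notin C_i$. Hence

$$|\xi_i-\xi_j|\ge\kappa r_i.\tag{A.3}$$

Suppose also that $z\in C_i\cap C_j$, and write $t_i=|z-\xi_i|=\delta_{\gamma_i}(z)$. By (A.2),

$$t_i\le t_j+\delta_{\gamma_i}(\xi_j)<t_j+(t_i+t_j)/2,$$

so $t_i<3t_j$. Then (A.3) gives $\kappa r_i<4t_j$. In the other direction, Lemma A.1(iii) gives $t_j\le t_i+Kr_i$. Therefore

$$K^{-1}(t_i+r_i)\le t_j\le K(t_i+r_i)\qquad(i<j).\tag{A.4}$$

Let $\nu=\sum_i\mathbb I_{C_i}$, and consider a point $z$ with $\nu(z)\ge3$. Among the kept cells containing $z$, call all but the first and the last *intermediate*. Let $C_l$ be the last one, put $g_z=g_l$, and let $T=T(z)$ be the power of two with $T\le t_l<2T$. Comparing with the first and last cells in (A.4), we see that every intermediate cell satisfies

$$T/K\le t_i\le KT,\qquad r_i\le KT,\qquad g_i\ge g_z.\tag{A.5}$$

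For a half-open dyadic cube $Q$, let $Z_Q=\{z\in Q:\nu(z)\ge3,\ T(z)=T_Q\}$. These Borel sets partition $\{\nu\ge3\}$. By (A.1), $\mu(B(z,T_Q/4))\le2^pg_zT_Q^{-p}$ for $z\in Z_Q$. Any subset of $Z_Q$ is covered by at most $K$ such balls centred in that subset. Hence $\mu\{z\in Z_Q:g_z\le G\}\le KGT_Q^{-p}$ for every $G>0$. Splitting dyadically according to $g_z$ gives

$$\int_{Z_Q\cap\{g_z<2G\}}(G/g_z)^{1/2}\,d\mu(z)\le KGT_Q^{-p}.\tag{A.6}$$

*Step 3: comparable cells.* For $R,G\in\{2^k:k\in\mathbb Z\}$, let

$$I_{R,G}=\{i:\ R\le r_i<2R,\ G\le g_i<2G\}.$$

Let $\nu_{R,G}(z)$ count the intermediate cells at $z$ with index in $I_{R,G}$. Let $\bar\nu_{R,G,Q}$ be its maximum over $Z_Q$, taken to be zero if $Z_Q$ is empty.

By (A.3), the centres indexed by $I_{R,G}$ are at least $\kappa R$ apart. If two of these cells contain $z$, Lemma A.1(iii) applies in both directions and gives $|t_i-t_j|\le KR$. For each $Q$ with $\bar\nu_{R,G,Q}>0$, choose $z_Q\in Z_Q$ attaining the maximum, and let $E_Q$ consist of the centres counted there. By (A.5), Lemma A.2 applies once all lengths are divided by $R$, with $L=L(d,p)$ and $b=\beta/2$. It yields

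$$\bar\nu_{R,G,Q}\le K(T_Q/R)^{d-1},\qquad\sum_Q\bar\nu_{R,G,Q}^{\,1+\beta/2}\,(R/T_Q)^{p/2}\le K\,\#I_{R,G}.\tag{A.7}$$

*Step 4: combining the classes.* For $z\in Z_Q$, put $M_R=(T_Q/R)^{d-1}$ and

$$F(z)=\sum_{R,G}(G/g_z)^{1/2}\,M_R^{\beta/2}\,\nu_{R,G}(z)^{1+\beta/2}.$$

Only the values $G>g_z/2$ contribute. Set $H_G=\{F(z)(g_z/G)^{1/2}\}^{1/(1+\beta)}$. By (A.7), and because each term of the sum is at most $F(z)$,

$$\nu_{R,G}(z)\le\min\big\{KM_R,\ H_G(H_G/M_R)^{\beta/(2+\beta)}\big\}.$$

The numbers $M_R$ form a geometric sequence with ratio $2^{d-1}>1$. Using the first bound when $M_R\le H_G$ and the second otherwise, we get $\sum_R\nu_{R,G}(z)\le KH_G$. Summing over $G>g_z/2$ gives

$$(\nu(z)-2)^{1+\beta}\le KF(z).$$

Now $M_R^{\beta/2}=(T_Q/R)^{p/2}$. Hence (A.6) and (A.7) imply

$$\int_{\{\nu\ge3\}}F\,d\mu\le K\sum_{R,G}GR^{-p}\sum_Q\bar\nu_{R,G,Q}^{\,1+\beta/2}(R/T_Q)^{p/2}\le K\sum_{R,G}GR^{-p}\,\#I_{R,G}\le K\sum_iw_i.$$

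The last step uses $w_i=g_ir_i^{-p}\ge2^{-p}GR^{-p}$ for $i\in I_{R,G}$.

Finally, $\nu\le3(\nu-2)$ on $\{\nu\ge3\}$, while $\nu^{1+\beta}\le2^\beta\nu$ elsewhere. Since $\int\nu\,d\mu=\sum_iw_i$, the second inequality follows. $\square$

One more lemma is needed to handle continuous functions when $S_X$ is unbounded.

**Lemma A.4.** *If $x_N\to x\in S_X$, possibly along a subsequence, then the centre $\xi_N$ of $C^N(x_N)$ tends to $x$, and $\sup\{|y-x|:y\in C^N(x_N)\cap S_X\}\to0$.*

**Proof.** Since $g(\gamma^N)\le D(\gamma^N)\to0$, (A.1) shows that $\delta_{\gamma^N}(y)\to0$ for each $y\in S_X$. These functions are $1$-Lipschitz, so $\xi_N\to x$.

Let $y_N\in C^N(x_N)\cap S_X$. If $y_N\to y$ along a subsequence, then $|y_N-\xi_N|=\delta_{\gamma^N}(y_N)\to0$, so $y=x$. It remains to exclude a subsequence along which $|y_N|\to\infty$ and $y_N/|y_N|\to v$. Fix $y\in S_X$, and take $\zeta_N\in\gamma^N$ with $\zeta_N\to y$. The inequality $|y_N-\xi_N|\le|y_N-\zeta_N|$ reads

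$$2y_N'(\zeta_N-\xi_N)\le|\zeta_N|^2-|\xi_N|^2.$$

Dividing by $|y_N|$ and taking limits gives $v'(y-x)\le0$ for every $y\in S_X$. This contradicts $v'(y_N-x)\to\infty$. $\square$

**Proof of Theorem 2.3.** (i) The set in question is the union of the countably many cells on which the mean of $|\varphi|$ exceeds $\lambda$. It is enough to bound the mass of a finite union of such cells.

For $d=1$, the cells are intervals. A minimal subfamily with the same union covers each point at most twice, which gives the result with $K=2$.

For $d\ge2$, take the subfamily of Lemma A.3. The exponents $s$ and $1+\beta$ are conjugate, so Hölder's inequality gives

$$\lambda\sum_iw_i\le\int|\varphi|\,\nu\,d\mu\le\|\varphi\|_{L_s(\mu)}\Big(K\sum_iw_i\Big)^{1-1/s}.$$

Thus $\sum_iw_i\le K\lambda^{-s}\int|\varphi|^sd\mu$, and the first inequality of Lemma A.3 concludes.

(ii) If $\psi$ is bounded and continuous, Lemma A.4 gives $A_N\psi\to\psi$ on $S_X$. Hence, on $S_X$,

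$$\limsup_N|A_N\varphi-\varphi|\le\sup_NA_N|\varphi-\psi|+|\varphi-\psi|.$$

Such functions $\psi$ are dense in $L_s(\mu)$. Part (i) and Markov's inequality therefore prove the first claim.

Now let $\mu$ have density $f$, and let $\varphi\in L_1(\mu)$. For $\mu$-almost every $x$, we have $0<f(x)<\infty$, and $x$ is a Lebesgue point of both $f$ and $\varphi f$. Fix such an $x$. Then

$$\int_{B(x,t)}|\varphi-\varphi(x)|\,d\mu=o(t^d)\quad\text{as }t\to0.\tag{A.8}$$

Moreover, there are $\eta,t_0>0$ such that $\mu(B(y,t/4))\ge\eta t^d$ whenever $t\le t_0$ and $|y-x|\le2t$.

Let $C=C^N(x)$, with attached quantities $\xi,w,g,r$, and put $t=\min\{t_0,\sup_{y\in C}|y-\xi|\}$. For large $N$, Lemma A.4 gives $|x-\xi|\le t$. The closed convex set $\{y:|y-\xi|=\delta_{\gamma^N}(y)\}$ contains $C$ and $\xi$, hence also a point $y$ with $|y-\xi|=t$. Applying (A.1) at this point gives

$$\eta\,t^{d+p}\le2^pg.$$

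Since $g\to0$, we have $t\to0$, so $t=\sup_{y\in C}|y-\xi|$ for large $N$. Then $C\subset B(x,3t)$, and $\kappa r\le t$ by Lemma A.1(ii). It follows that

$$w=gr^{-p}\ge\kappa^pgt^{-p}\ge\eta_1\,g^{d/(d+p)}\ge\eta_2\,t^d,\tag{A.9}$$

where $\eta_1,\eta_2>0$ do not depend on $N$. Together with (A.8), this gives $A_N\varphi(x)\to\varphi(x)$. $\square$

## B Proofs of Theorem 2.1 and Corollary 2.1

Convergence in $W_1$ is equivalent to weak convergence together with convergence of the first absolute moment (Villani, 2009, Theorem 6.9). Fix bounded continuous functions $\psi_1,\psi_2,\dots$ that determine weak convergence of probability measures on $\mathbb R^m$. Put $\psi_0(y)=|y|$ and $\varphi_k(x)=\int\psi_k\,dP_x$. Then

$$\int\psi_k\,d\tilde P^N_x=A_N\varphi_k(x).\tag{B.1}$$

We also use the following standard consequence of convexity.

**Lemma B.1.** *Let $F_N\to F$ and $\bar F_N\to F$ in $W_1$, and let $\alpha_N\to\alpha\in\mathcal B^m$. Suppose that $F$ has a unique $\alpha$-quantile. Then any $\alpha_N$-quantiles $q_N$ of $F_N$ and $\bar q_N$ of $\bar F_N$ satisfy $|q_N-\bar q_N|\to0$.*

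**Proof.** By a subsequence argument, we may assume that $\Gamma_{u_N}\to\Gamma$, where $u_N=\alpha_N/|\alpha_N|$. Let $J$ be the function (2.1) for $F$ and $\alpha$, with $\Gamma$ in place of $\Gamma_u$. This replacement only transforms $c$ orthogonally, so $J$ has a unique minimizer $q$.

At a fixed argument, the integrands in (2.1) converge pointwise and are Lipschitz in $y$, uniformly in $N$. Hence $J_{\alpha_N}(\cdot;F_N)\to J$ pointwise. Pointwise convergence of finite convex functions is uniform on compact sets (Rockafellar, 1970, Theorem 10.8). For any $\eta>0$ and large $N$, the values of $J_{\alpha_N}(\cdot;F_N)$ on the sphere of radius $\eta$ around $q$ therefore exceed its value at $q$. By convexity, $|q_N-q|<\eta$. The same argument applies to $\bar q_N$. $\square$

**Proof of Theorem 2.1.** In case (i), Jensen's inequality shows that every $\varphi_k$ belongs to $L_s(\mu)$. In case (ii), every $\varphi_k$ belongs to $L_1(\mu)$. By Theorem 2.3(ii) and (B.1),

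$$W_1(\tilde P^N_x,P_x)\to0\quad\text{for }\mu\text{-almost every }x.\tag{B.2}$$

If (2.2) failed at such an $x$, it would fail along a subsequence with $\alpha_N\to\alpha\in\mathcal A$. This contradicts Lemma B.1 with $F_N=\tilde P_x^N$ and $\bar F_N=P_x$.

For (iii), it is enough, by compactness, to consider subsequences with $x_N\to x$ in $S_X$ and $\alpha_N\to\alpha$ in $\mathcal A$. By convexity of $W_1$ and Lemma A.4,

$$W_1(\tilde P^N_{x_N},P_x)\le\sup\{W_1(P_y,P_x):y\in C^N(x_N)\cap S_X\}\to0.$$

Now apply Lemma B.1 with $F_N=\tilde P^N_{x_N}$ and $\bar F_N=P_{x_N}$. $\square$

**Proof of Corollary 2.1.** The functions $\varphi_k$, $k\ge1$, are bounded. Weak convergence thus follows from Theorem 2.3(ii) and (B.1). The passage to depth regions is standard; compare Dyckerhoff (2016).

Take halfspaces $H_N=\{y:u_N'y\ge b_N\}$ with $|u_N|=1$. Along any subsequence with $u_N\to u$ and $b_N\to b\in[-\infty,\infty]$, both $\tilde P^N_x(H_N)$ and $P_x(H_N)$ tend to $P_x\{y:u'y\ge b\}$, because hyperplanes are $P_x$-null. Hence $\eta_N:=\sup_H|\tilde P^N_x(H)-P_x(H)|\to0$. This proves uniform convergence of the depths and gives

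$$R_{\tau+\eta_N,x}\subset\tilde R^N_{\tau,x}\subset R_{\tau-\eta_N,x}.$$

Depth regions of positive level are compact. As $\eta\downarrow0$, the sets $R_{\tau-\eta,x}$ decrease to $R_{\tau,x}$, and the sets $R_{\tau+\eta,x}$ increase to a dense subset of it. Both families therefore converge to $R_{\tau,x}$ in Hausdorff distance. $\square$

## C Proof of Theorem 2.2

The construction places a light atom at the centre of a sphere of heavy clusters. Optimal grids of different sizes can attach this atom to each cluster in turn. We repeat the configuration at infinitely many scales.

Fix $\kappa_d\in(0,1]$ so small that, for every $k\ge1$, there are $M_k=2^{k(d-1)}$ unit vectors $v_{k,j}$ at mutual distances at least $\sigma_k=\kappa_d2^{-k}$. Choose orthogonal matrices $O_{k,j}$ with $O_{k,j}e_1=v_{k,j}$, where $e_1$ is the first basis vector, and put $O_{k,0}=0$. Define

$$\theta_k=(\sigma_k/40)^p,\qquad\ell_k=\frac14\Big(\frac{\theta_k}{M_k+1}\Big)^{1/p}\le\frac{\sigma_k}{160}.$$

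Let $J_1,J_2,\dots$ be independent, with

$$P[J_k=0]=\frac{\theta_k}{M_k+\theta_k},\qquad P[J_k=j]=\frac1{M_k+\theta_k}\quad(1\le j\le M_k).$$

The recursion $V_k=O_{k,J_k}(e_1+\ell_kV_{k+1})$ has a unique bounded solution, which satisfies $|V_k|\le2$. We take $X=V_1$.

Fixing nonzero values of $J_1,\dots,J_{k-1}$ selects a piece of $\mu$, which we call a *system of level $k$*. There are $L_k=M_1\cdots M_{k-1}$ such systems. Each is a copy of the law of $V_k$, scaled by $\ell_1\cdots\ell_{k-1}$. It consists of an atom, its *hub* (where $J_k=0$), and $M_k$ *satellites*, which are systems of level $k+1$. Let $H_k=L_1+\dots+L_{k-1}$ be the number of hubs of level below $k$.

**Lemma C.1.** *Fix $k$, and form a partition as follows. Each hub of level below $k$ is a part. In each system of level $k$, either make the hub a part or merge it with one of its satellites; each remaining satellite is a part. Every such partition consists, up to null sets, of the cells of an optimal quantization of $X$.*

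**Proof.** We drop the index $k$ and rescale lengths and masses. Each satellite then has mass $1$ and lies within $2\ell$ of its centre. That centre is at distance $1$ from the hub, which has mass $\theta$. Hubs of lower level have mass at least $\theta$.

Two distinct hubs of level at most $k$ have a smallest common system, of some level $l<k$. In the present units, their distance is at least $(\sigma_l-4\ell_l)/\ell_l>6$. The balls of radius $3$ around these hubs are therefore disjoint.

Let $I_0$ be the least cost $\int|y-\xi|^pd\mu$ of serving one satellite from a single point $\xi$. Let $I_1$ be the corresponding cost for a satellite together with the hub. By congruence, neither depends on the satellite or on the system. Put $\lambda=I_1-I_0$.

We have $I_0\le(2\ell)^p$, and a minimizer can be taken within $2\ell$ of the satellite's centre. Hence $\lambda\le2^p\theta$. Moreover, every point is at distance at least $1/2$ from the hub or at least $1/4$ from the whole satellite. So $I_1\ge2^{-p}\theta=(M+1)(2\ell)^p$. Altogether,

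$$0<\lambda\le2^p\theta,\qquad MI_0\le\min\{\lambda,2^{-p}\theta\}.\tag{C.1}$$

We claim that every finite nonempty $\gamma$ satisfies

$$D(\gamma)+\lambda\,\#\gamma\ \ge\ L\{MI_0+(M+1)\lambda\}+H\lambda.\tag{C.2}$$

Adding a point that lowers $D$ by more than $\lambda$ decreases the left-hand side. This can be done only finitely often, so we may assume that $g(\gamma)\le\lambda$.

Each hub of lower level then has a grid point within distance $2$. These points account for the term $H\lambda$. Each satellite has a grid point within $\sigma/8$ of its centre. Otherwise, adding the centre would lower $D$ by at least

$$(\sigma/8-2\ell)^p-(2\ell)^p\ge(\sigma/10)^p>2^p\theta.$$

Choose one such grid point for each satellite, and call it the satellite's *own point*. Every point of a satellite is within $\sigma/4$ of its own point, and farther than $\sigma/4$ from the other own points.

Each system is thus served only by grid points in the ball of radius $3$ around its hub. Let $n_0\ge M$ be the number of grid points in that ball. It suffices to show that the cost of the system, plus $\lambda n_0$, is at least $MI_0+(M+1)\lambda$.

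- If $n_0=M$, each satellite is served by its own point, and one of these points also serves the hub. The cost is at least $(M-1)I_0+I_1=MI_0+\lambda$.
- If $n_0=M+1$ and the extra point is within $1/2$ of the hub, each satellite is still served by its own point. The cost is at least $MI_0$.
- If $n_0=M+1$ and the extra point is farther away, the hub alone costs at least $2^{-p}\theta\ge MI_0$.
- If $n_0\ge M+2$, the bound follows from $\lambda\ge MI_0$.

This proves (C.2).

Now take a partition as in the statement, and serve each part from a cost-minimizing point. The total cost, plus $\lambda$ times the number of parts, equals the right-hand side of (C.2). Consequently, these points are distinct and form an optimal grid of their size, and almost every point is assigned to a nearest grid point. $\square$

**Proof of Theorem 2.2.** *The grids.* For $k\ge3$, we have $L_k\ge M_k$. For each $j\in\{1,\dots,M_k\}$, leave the hub alone in the first $j$ systems of level $k$, and merge it with the $j$th satellite in all the others. By Lemma C.1, this gives an optimal quantization of size

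$$N=H_k+L_kM_k+j.$$

These sizes are distinct for distinct pairs $(k,j)$. For all other $N$, choose any optimal quantization.

Let $\Omega_0$ be the event that no $J_k$ vanishes. Then $P[\Omega_0]\ge1-\sum_k\theta_k\ge1/2$, and $X$ is not a hub on $\Omega_0$. The first $M_k$ systems of level $k$ have total probability at most $M_k/L_k$, which is summable in $k$. By the Borel–Cantelli lemma, the following holds almost surely on $\Omega_0$: for every large $k$, one of the cells $C^N(X)$ consists of a hub of level $k$ and one of its satellites. The corresponding $N$ tends to infinity with $k$.

*The response.* Since $s>1$, we may replace $\Phi(t)$ by $\Phi(t)+t$. Let $v$ be the sum of $u$ and the first column of $\Gamma_u$. Let $\varepsilon\sim\mathcal N(0,I_m)$ be independent of $X$. The function $\Psi(h)=\mathrm E\,\Phi(|hv+\varepsilon|)$ is finite and is $o(h^s)$ as $h\to\infty$. We can therefore choose $k_1<k_2<\cdots$ such that

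$$\theta_{k_i}^s\,\Psi(i/\theta_{k_i})\le2^{-i}.$$

Put $h(x)=i/\theta_{k_i}$ on the hubs of level $k_i$, and $h(x)=0$ elsewhere. Define $Y=h(X)v+\varepsilon$.

The hubs of level $k$ have total probability at most $\theta_k/M_k$. This is a constant multiple of $\theta_k^s$, because $ps=p+d-1$. Hence $\mathrm E\,\Phi(|Y|)<\infty$, and in particular $\mathrm E|Y|<\infty$. The conditional laws are nondegenerate Gaussian, so their quantiles are unique. On $\Omega_0$, the conditional law is $\mathcal N(0,I_m)$, whose $\alpha$-quantile has $c=0$.

*Divergence.* Consider a cell made of a hub of level $k_i$ and one of its satellites. Let $(a,c')'$ be an $\alpha$-quantile of $Y$ given this cell, and write $c_1$ for the first entry of $c$.

At the trial value with intercept $0$ and slope $(1,0,\dots,0)'$, the term $h(X)$ cancels from (2.1). The objective there equals a constant $K_0$ that does not depend on the cell. Jensen's inequality, applied conditionally on $X$, then gives

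$$\mathrm E\big[\,|h(X)(1-c_1)-a|\ \big|\ X\in\text{cell}\big]\le K_0/\min(\tau,1-\tau)=:K_1.$$

Given the cell, $h(X)=0$ with probability at least $1/4$, and $h(X)=i/\theta_{k_i}$ with probability at least $\theta_{k_i}/2$. Thus $|a|\le4K_1$ and $|i(1-c_1)-\theta_{k_i}a|\le2K_1$. It follows that $|1-c_1|\le6K_1/i$.

Almost surely on $\Omega_0$, the first slope coefficient of $\tilde q^N_{\alpha,X}$ therefore tends to $1$ along a subsequence, while that of $q_{\alpha,X}$ is $0$. $\square$

## D Proof of Theorem 3.1

Write $w_N(x)=\mu(C^N(x))$. We first show that $nw_N(x)\to\infty$ for $\mu$-almost every $x$.

In case (a), Lebesgue's differentiation theorem provides $\eta_0,t_0>0$ and a set of positive Lebesgue measure on which $\mu(B(y,t/4))\ge\eta_0t^d$ for all $t\le t_0$. If $t$ is a sufficiently small multiple of $N^{-1/d}$, then $N$ balls of radius $t$ cannot cover this set. By (A.1), $g(\gamma^N)$ is therefore at least a positive multiple of $N^{-(d+p)/d}$. Now (A.9) gives $\liminf_NNw_N(x)>0$ almost everywhere.

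In case (b), $\mu\{x:w_N(x)\le N^{-2-\eta}\}\le N^{-1-\eta}$, since there are $N$ cells. By the Borel–Cantelli lemma, for almost every $x$ we have $w_N(x)>N^{-2-\eta}$ for all large $N$.

Fix $x$ such that $nw_N(x)\to\infty$ and (B.2) holds. The number of observations in $C^N(x)$ tends to infinity in probability. Given which observations fall in the cell, their responses are independent with law $\tilde P^N_x$. Let $\hat F_n$ be their empirical law, defined arbitrarily if the cell is empty. Chebyshev's inequality gives, for each $k\ge1$,

$$\int\psi_k\,d(\hat F_n-\tilde P^N_x)\to0\quad\text{in probability}.$$

The same holds for $k=0$ by truncation, because (B.2) implies that $\sup_N\int(|y|-t)_+\,d\tilde P^N_x\to0$ as $t\to\infty$.

Every subsequence therefore has a further subsequence along which $\hat F_n\to P_x$ in $W_1$ almost surely. Lemma B.1 and the compactness of $\mathcal A$ complete the proof. $\square$
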